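# The Free Energy of Locally Tree-Like Networks Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bethe Free Energy, Graph Covers, Girth, Undecidability, Boltzmann Machines

## Abstract

The Bethe approximation is exact on trees, and one may hope to correct it systematically on networks whose loops are all long. We show that this is impossible in general. Given a finite pairwise network with finitely many states per node and finite energies, consider the lowest free energy per node among its covers, in the limit of large girth. No algorithm approximates this number to within one bit, and no algorithm lists valid bounds which always converge to it. The same is true of the largest amount by which the globally optimized Bethe approximation overestimates the free energy. The proof builds covers of logarithmic girth which transmit data according to any prescribed permutations, and then applies the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick. The number of states per node is part of the input. For binary Boltzmann machines, uncomputability of the free energy follows when short loops are allowed within and between adjacent clusters of units.

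## 1 Introduction

In 1935, Bethe approximated the free energy of a lattice by treating the surroundings of each site as a tree [4]. The approximation entered machine learning through the discovery that its stationary points are the fixed points of belief propagation [25]. Welling and Teh [24] related it to the Plefka expansion for Boltzmann machines. They showed that, when this expansion converges, the error begins at the order of the shortest loop. They also proposed that the approximation is accurate whenever correlations die out before they can go around a loop.

Long loops are now known to suffice in several settings, including ferromagnets in a uniform field [8] and the permanent [9]. For sparse Ising models under a spectral condition, local structure determines the free energy [17]. For attractive binary models the Bethe partition function is always a lower bound [18], and for every model it describes the average over large random covers [22].

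Frustration complicates this picture. Random graphs can require replica symmetry breaking [16], and locally identical graphs can have different entropies [1]. One might still expect a better variational principle to give the sharp bound for all networks of large girth with a given local structure. There are valid variational bounds for every graph [23], and on lattices there are convergent cluster variation schemes [19].

In this paper we prove that no such principle can be made effective for general pairwise networks. From a Turing machine we construct a finite network and a number $a$. If the machine halts, the network has covers of logarithmic girth whose log-partition function per node is well above $a$. If it does not halt, no cover exceeds $a$. On all these covers the optimized Bethe value lies in an interval ten times shorter than the gap.

Our source of undecidability is the work on the Aldous–Lyons conjecture [5], [6], which concerns the statistics of short loops in finite graphs. The difficulty is that our graphs have no short loops, and they all look like the same tree. We overcome this in two steps. Section 3 builds a linear circuit of large girth which nearly permutes its inputs, although the permutation cannot be seen locally. Section 4 shows that a count of solutions can certify that an unknown circuit has this form. Section 5 combines these steps, and section 6 draws the consequences.

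Apart from standard facts, we use the theorem of [5], [6] and two theorems on tensors [7], [15]. Each is stated where it is needed.

## 2 Model and Notation

A *network* $M$ is a finite graph, with parallel links allowed. Node $i$ carries a variable $h_i$ with finitely many states, and link $(ij)$ carries an integer valued energy $E_{ij}$. The distribution is

$$P(h)=\frac1Z\,2^{-\sum_{(ij)}E_{ij}(h_i,h_j)}. \tag{1}$$

Logarithms are to base 2. When all variables are binary, this is a Boltzmann machine with its thresholds absorbed into the links.

The Bethe partition function is defined by

$$\log Z_B=\max\Big\{-\sum_{(ij)}\langle E_{ij}\rangle+\sum_i S_i-\sum_{(ij)}I_{ij}\Big\}. \tag{2}$$

The maximum is over node and link distributions with consistent marginals. Here $S_i$ is the entropy at node $i$, and $I_{ij}$ is the mutual information on link $(ij)$.

An *$n$-cover* $\tilde M$ has $n$ copies of each node of $M$. Each link is replaced by a perfect matching between the copies of its ends, with the same energy. All covers have the same computation tree. The *girth* is the length of the shortest loop, and every finite graph has covers of arbitrarily large girth.

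Let $\phi(\tilde M)$ and $\phi_B(\tilde M)$ be $\log Z$ and $\log Z_B$ divided by the number of nodes of $\tilde M$. Thus $-\phi$ is the free energy per node. We study

$$\Phi(M)=\lim_{g\to\infty}\ \sup_{\operatorname{girth}(\tilde M)\ge g}\phi(\tilde M),\qquad
\Delta(M)=\lim_{g\to\infty}\ \sup_{\operatorname{girth}(\tilde M)\ge g}\big(\phi(\tilde M)-\phi_B(\tilde M)\big). \tag{3}$$

Both limits exist, since the suprema are bounded and nonincreasing in $g$.

## 3 A Ring That Returns Its Input

Let $q\ge128$ be a power of 2, and put

$$Q=q^2,\qquad \mathbb F=\mathbb F_Q,\qquad \kappa=Q/2,\qquad m=\kappa^2,\qquad \eta=68/q .$$

The *ring* is the complete bipartite graph between a left and a right copy of $\mathbb F$. The link between left node $a$ and right node $b$ has label $z=a+b$. Split $\mathbb F$ into halves $F_0,F_1$, and direct the links around four layers:

$$\text{left }F_0\ \to\ \text{right }F_1\ \to\ \text{left }F_1\ \to\ \text{right }F_0\ \to\ \text{left }F_0 .$$

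The $m$ links from the fourth layer back to the first are called *wires*.

An assignment of field elements to the links is *admissible* at a right node if the values there are given by a polynomial in $z$ of degree less than $\kappa$. At a left node we require the same with $z^q$ in place of $z$. By interpolation, admissibility says that the $\kappa$ outgoing values are a fixed invertible linear function of the $\kappa$ incoming values.

An $n$-cover of the ring has $N=mn$ wires. Going once around it defines an invertible linear map of $\mathbb F^N$, which we call the *round trip*.

**Theorem 1** *For every $R\ge2$, the ring has a cover with $n=Q^{4R-5}$ and girth at least $R$ whose round trip is the identity on a subspace of codimension at most $\eta N$.*

The assignments which are admissible everywhere form a Tanner code [20]. Counting constraints guarantees no nonzero codeword at these parameters. Kopparty and Tamo [14] constructed Reed–Solomon Tanner codes which beat that count. We also need fixed degree, unbounded girth and nearly maximal dimension.

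Several ideas in the proof come from arithmetic geometry. Equation (5) below is modeled on Drinfeld's shtukas [10], and the curves (6) on the supersingular curves of Hilbert modular surfaces [3], [21]. Solving such an equation on small discs is in the spirit of Fontaine's ramification bound [12]. The reduction of growth by the Cartier operator is used in [2] and, in geometric form, in [13]. No result from these papers is needed.

**Proof of Theorem 1**

*The cover.* Let $\Gamma$ be the group of $2\times2$ matrices over $\mathbb F[t]/(t^R)$ which are congruent to the identity modulo $t$. Put

$$u(z)=\begin{pmatrix}1&zt\\0&1\end{pmatrix},\qquad l(z)=\begin{pmatrix}1&0\\zt&1\end{pmatrix},\qquad Y(z)=u(z)l(z).$$

Take a left and a right copy of $\Gamma$, and join left node $U$ to right node $UY(z)$ for every $z\in\mathbb F$. The coefficient of $t$ in the upper right entry is a homomorphism from $\Gamma$ onto $(\mathbb F,+)$ which sends $Y(z)$ to $z$. This makes the graph a cover of the ring, with $n=|\Gamma|/Q=Q^{4R-5}$.

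A loop of length $2r$ gives a relation $Y(z_1)Y(z_2)^{-1}\cdots Y(z_{2r})^{-1}=1$ in which cyclically consecutive labels differ. Conjugating by $u(z_1)$ turns it into

$$l(c_1)u(c_2)\cdots l(c_{2r-1})u(c_{2r})=1,\qquad c_i=z_i+z_{i+1}\ne0. \tag{4}$$

Before reduction modulo $t^R$, the lower right entry of this product has the term $c_1\cdots c_{2r}t^{2r}$. Hence $2r\ge R$.

An everywhere admissible assignment is determined by its values on the wires, and the round trip fixes these values. It remains to find $(1-\eta)N$ independent such assignments. The conditions are linear over $\mathbb F$, so we may count dimensions over its algebraic closure $\bar{\mathbb F}$.

*A surface containing the cover.* A superscript $(q)$ will mean that all coefficients of a matrix are raised to the power $q$, with $t$ left unchanged. Consider the equations

$$V^{(q)}=UY(x_1),\qquad U^{(q)}=VY(x_2)^{-1}. \tag{5}$$

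The unknowns are two scalars $x_1,x_2$ and the coefficients of two $2\times2$ matrices $U,V$ of polynomials modulo $t^R$. With $\Psi=(U\ \ V)$, the equations read

$$\Psi^{(q)}=\Psi A(x),\qquad A(x)=\begin{pmatrix}0&Y(x_1)\\Y(x_2)^{-1}&0\end{pmatrix}.$$

Both $A$ and $A^{-1}$ are polynomials of degree at most 2 in $x$. Let $\mathcal A$ be the algebra of polynomials over $\bar{\mathbb F}$ in the unknowns, modulo (5).

To the link with left end $U$ and label $z$ we attach the solution

$$P(U,z)=\big(U,\ (UY(z))^{(q)},\ z,\ z^q\big).$$

To a left node $U$ and a right node $U'$ we attach the curves of solutions

$$\zeta\mapsto\big(U,\ U^{(q)}Y(\zeta),\ \zeta^q,\ \zeta\big),\qquad
\zeta\mapsto\big(U'Y(\zeta)^{-1},\ U'^{(q)},\ \zeta,\ \zeta^q\big). \tag{6}$$

These solve (5) because applying $(q)$ twice fixes $\Gamma$. The point of an incident link with label $z$ lies on the left curve at $\zeta=z^q$, and on the right curve at $\zeta=z$.

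*Growth.* Fix a complete, algebraically closed field $\Omega\supset\bar{\mathbb F}$ with a nontrivial non-archimedean absolute value. Nonzero elements of $\bar{\mathbb F}$ have absolute value 1. The norm of a matrix is the largest absolute value of a coefficient.

For a solution $P=(\Psi,x)$ over $\Omega$, write $X=\max(1,|x_1|,|x_2|)$. We say that $f\in\mathcal A$ has *growth at most $d$* if $|f(P)|\le X^d$ for every such $P$. Since $\|\Psi\|^q\le\|\Psi\|X^2$, we have $\|\Psi\|\le X^2$. So every $f$ has finite growth.

Every $f\in\mathcal A$ can be written as

$$f=\sum_{\alpha\in\{0,1\}^2}x^\alpha f_\alpha^2,\qquad f_\alpha\in\mathcal A. \tag{7}$$

Indeed, such expressions form a subalgebra which contains $x_1$, $x_2$ and the coefficients of $\Psi=\Psi^{(q)}A^{-1}$. We claim that

$$f\text{ has growth at most }d\quad\Longrightarrow\quad\text{each }f_\alpha\text{ has growth at most }8+d/2. \tag{8}$$

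Fix a solution $P=(\Psi,x)$ and a radius $\rho<X^{-7}$ in $|\Omega^\times|$. We use matrices of power series in $\xi=(\xi_1,\xi_2)$ which converge for $|\xi_i|\le\rho$, with the supremum norm. Consider the map

$$H\ \mapsto\ \big(A(x)A(x+\xi)^{-1}-1\big)+A(x)H^{(q)}A(x+\xi)^{-1}.$$

The first term vanishes at $\xi=0$ and has norm at most $\rho X^3<X^{-4}$. The second term is additive in $H$ and has norm at most $X^4\|H\|^q$. The map is therefore a contraction of the set $\{H:H(0)=0,\ \|H\|\le\rho X^3\}$. Its fixed point satisfies

$$A(x)(1+H)^{(q)}=(1+H)A(x+\xi).$$

Hence $P(\xi)=(\Psi(1+H(\xi)),\,x+\xi)$ is a family of solutions through $P$, and $X$ is constant along it.

A square in characteristic 2 contains only even powers of $\xi_1$ and $\xi_2$. By (7), the coefficient of $\xi_1\xi_2$ in

$$(x_1+\xi_1)^{1-\alpha_1}(x_2+\xi_2)^{1-\alpha_2}f(P(\xi))$$

is therefore $f_\alpha(P)^2$. Cauchy's inequality gives $|f_\alpha(P)|^2\le\rho^{-2}X^{d+2}$. Letting $\rho$ increase to $X^{-7}$ proves (8).

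*Interpolation.* Let $\mathcal W$ be the vector space of elements of growth at most 17. We claim that, for fixed $z$, elements of $\mathcal W$ take arbitrary values at the points $P(U,z)$, $U\in\Gamma$.

Otherwise there is a nonzero relation $\sum_Pc_Pf(P)=0$ over these points, valid for all $f\in\mathcal W$. The points have the same $x$, so (7) gives

$$\sum_Pc_P^{2^{i+1}}f(P)=\sum_\alpha x^\alpha\Big(\sum_Pc_P^{2^i}f_\alpha(P)\Big)^2 .$$

By (8) and induction on $i$, we get $\sum_Pc_P^{2^i}f(P)=0$ for every $f$ of growth at most $17+i$. For large $i$ this includes polynomials which interpolate the indicator of each point. Then every $c_P$ vanishes, a contradiction.

*Counting.* Put $j=q/2-17$, and consider the span of

$$x_1^{e_1}x_2^{e_2}f,\qquad 0\le e_1,e_2<j,\quad f\in\mathcal W .$$

On either curve in (6), an element of $\mathcal W$ is a polynomial in $\zeta$ over $\bar{\mathbb F}$. Taking $|\zeta|>1$ shows that its degree is at most $17q$. Elements of the span thus have degree at most $17q+(j-1)(q+1)<\kappa$ on each curve. Evaluating them at the points $P(U,z)$ gives everywhere admissible assignments.

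The $j^2$ functions $z^{e_1+qe_2}$ on $\mathbb F$ are independent, so their combinations take arbitrary values on some set of $j^2$ labels. By the interpolation claim, our assignments take arbitrary values on all links with these labels. Their dimension is at least

$$j^2|\Gamma|=(1-34/q)^2N\ge(1-\eta)N .\qquad\square$$

## 4 Recognizing a Permutation

If we cut the wires of the cover in Theorem 1, a value entering at one end of a wire reappears at its other end, for inputs in a large subspace. On an arbitrary cover we know only that the outputs are an invertible linear function of the inputs. The next theorem gives a way to tell the difference.

Write $x*y$ for the coordinatewise product. A matrix is *monomial* if it has exactly one nonzero entry in each row and column. We use the following results.

**Analytic rank and slice rank** (Cohen and Moshkovitz [7]). Let $T$ be a trilinear form over a field with $Q>2$ elements, and let $\chi$ be a nontrivial additive character. If the average of $\chi(T)$ is at least $Q^{-\sigma}$, then $T$ has slice rank at most $9\sigma$. In particular, $T$ vanishes on a product of three subspaces whose codimensions sum to at most $9\sigma$.

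**The splitting theorem** (Lovitz and Petrov [15]). Consider a finite family of at least two nonzero tensors of the form $v_1\otimes v_2\otimes v_3$, over any field. Suppose their $i$th factors span a space of dimension $d_i$. If the tensors span a space of dimension at most $\sum_i(d_i-1)$, then the family *splits*: it has a partition into two nonempty parts whose spans intersect trivially.

**Theorem 2** *Let $L$ be an invertible $N\times N$ matrix over $\mathbb F$, and let $v_1,v_2,v_3\in\mathbb F^N$. Suppose that*

$$L(x*y)+v_3=(Lx+v_1)*(Ly+v_2) \tag{9}$$

*has at least $Q^{2N-\sigma}$ solutions $(x,y)$. Then there is a monomial matrix $L'$ with $\operatorname{rank}(L-L')\le135\sigma$.*

**Proof of Theorem 2**

Define

$$T(x,y,w)=\sum_ix_i\,y_i\,(L^{\mathsf T}w)_i-\sum_j(Lx)_j(Ly)_j\,w_j . \tag{10}$$

The proportion of pairs solving (9) is the average over $x,y,w$ of $\chi(T+T')$, where $T'$ is affine in $(x,y)$ for each $w$.

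Fix $w$, and let $r(w)$ be the rank of the bilinear form $T(\cdot,\cdot,w)$. The average over $y$ vanishes unless $x$ satisfies an affine system of rank $r(w)$. So the average over $x,y$ has modulus at most $Q^{-r(w)}$, which is its value when $T'=0$. Hence the average of $\chi(T)$ is at least $Q^{-\sigma}$. It follows that $T$ vanishes on a product $H_1\times H_2\times H_3$ of subspaces whose codimensions $r_i$ have sum $r\le9\sigma$.

Restrict the $2N$ terms of (10) to this product. In each of the two sums, the $i$th factors are the restrictions to $H_i$ of a basis of linear forms. They span a space of dimension $N-r_i$, and at most $r_i$ of them vanish. So at most $r$ terms of each sum vanish. Discard these. The $i$th factors of the remaining terms span a space of dimension at least $N-r_i-r$.

Split the remaining family repeatedly until no part splits, and let $p$ be the number of parts. The spans of the parts form a direct sum. Each part therefore sums to zero and has at least two terms.

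A part with $e$ terms spans a space of dimension at most $e-1$. By the splitting theorem, its factors satisfy $\sum_i(d_i-1)\le e-2$. Summing over the parts gives

$$3N-4r-3p\le2N-2p,$$

so $p\ge N-4r$. The number of parts with exactly two terms is then at least $3p-2N\ge N-12r$.

In such a pair the first factors are proportional on $H_1$. Pairs within one sum of (10) give independent relations among its first factors, so each sum contains at most $r$ pairs. At least $N-14r$ pairs therefore have one term from each sum. They give identities

$$(Lx)_j=c_j\,x_i\quad\text{for all }x\in H_1,\qquad c_j\ne0,$$

with distinct $i$ and distinct $j$. Complete these entries to a monomial matrix $L'$. Then $L-L'$ has rank at most $14r$ on $H_1$, and rank at most $15r\le135\sigma$ in total. $\square$

## 5 Encoding a Turing Machine

Let $K$ be a finite set of reduced words in the free group on a finite set $S$. When this group acts on a set, the *type* of a point $p$ is $\{w\in K:wp=p\}$.

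**Undecidability of subgroup tests** (Bowen, Chapman, Lubotzky and Vidick [5], with Bowen, Chapman and Vidick [6]). There is an algorithm which converts a Turing machine into finite sets $S$ and $K$, a family $\mathcal D$ of subsets of $K$, and a rational $\lambda>0$, with the following properties.

- If the machine halts, there is an action on a nonempty finite set in which every point has its type in $\mathcal D$.
- If it does not halt, then in every action on a nonempty finite set, at least a fraction $\lambda$ of the points have types outside $\mathcal D$.

In [5] a test chooses one of finitely many challenges at random. The form above follows by letting $\mathcal D$ consist of the types which pass every challenge of positive probability. We may assume that $S$, $K$ and $\mathcal D$ are nonempty, since degenerate tests can be decided outright and replaced by fixed ones.

We can now state the main result.

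**Theorem 3** *There is an algorithm which converts a Turing machine into a network $M$ and rational numbers $a$ and $b\ge1$, such that:*

1. *Every cover of $M$ has $0\le\phi_B\le b$.*
2. *If the machine does not halt, every cover of $M$ has $\phi\le a$.*
3. *If the machine halts, there are $c_0>0$ and $n$-covers, with $n$ arbitrarily large, which have girth at least $c_0\log n$ and $\phi\ge a+10b$.*

### 5.1 The Network

Let $\ell\ge1$ bound the lengths of the words in $K$, and put $C=2|K|+1$. The parameter $q$ will be chosen last. Write $k=\log Q$.

The network has $m$ nodes called *sites*, one for each wire of the ring. For each $s\in S$ it also has two copies of the ring, called *channels*. In each channel we cut every wire and attach both ends to the corresponding site. A channel thus has $5m$ links, leading from the sites through its four layers and back to the sites.

The state of a site consists of a *tag* $(\tau,c)\in\mathcal D\times\{1,\dots,C\}$ and the following *data* in $\mathbb F$:

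- symbols $x$ and $y$;
- symbols $x^s$ and $y^s$ for each $s\in S$;
- symbols $x^{\gamma,u}$ for each $\gamma\in\{1,\dots,C\}$ and each nonempty suffix $u$ of a word in $K$.

For the empty word we define $x^{\gamma,\varnothing}=\mathbf 1[c=\gamma]\,x$. The state space contains only those states which satisfy

$$x^{c,w}=\mathbf 1[w\in\tau]\,x\qquad\text{for all }w\in K. \tag{11}$$

A channel carries several *signals* in parallel. A signal is a pair of functions of the site state: the value that a site sends and the value that it expects to receive. Both channels for $s$ carry

$$(x,x^s),\qquad(y,y^s),\qquad(xy,\ x^sy^s). \tag{12}$$

For each $\gamma$ they also carry $(x^{\gamma,u},x^{\gamma,su})$ for each suffix $su$, and $(x^{\gamma,s^{-1}u},x^{\gamma,u})$ for each suffix $s^{-1}u$.

The state of a channel node lists $\kappa$ incoming values for each signal. Its outgoing values are obtained from these by the linear map of section 3. Each end of a link now specifies one value per signal. The differences between the two ends are the *discrepancies* of the link, and its energy is $k$ times the number of nonzero discrepancies.

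Let $J$ be the total number of signals in all channels, and put

$$b=\lceil\log(|\mathcal D|C)\rceil+5J,\qquad \delta=\frac{\lambda}{500|K|C\ell}.$$

These numbers do not depend on $q$. Choose $q$ so large that

$$2J\eta\le\delta/2,\qquad \delta k\ge44b,\qquad \kappa\ge8|S| . \tag{13}$$

The network has $\nu=m+8\kappa|S|\le2m$ nodes. Finally, set

$$a=\frac m\nu\big(b+(2-\delta)k\big).$$

An $n$-cover has $N=mn$ sites and $5JN$ discrepancies. The weights of the possible values of one discrepancy sum to

$$1+(Q-1)2^{-k}<2. \tag{14}$$

### 5.2 The Bethe Free Energy

**Proof of Theorem 3, part 1**

Setting all field elements to zero gives a configuration of energy zero. Point masses on it show that $\log Z_B\ge0$.

Now take any consistent node and link distributions. Let $S_{i,e}$ be the entropy of the list of values which node $i$ specifies on link $e$. The state of a channel node is determined by its incoming values, and also by its outgoing values. Hence

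$$S_i\le\tfrac12\sum_eS_{i,e}.$$

The data at a site are determined by its links to one channel for each $s$, and also by its links to the other. So the same inequality holds at a site, with an additional term $\log(|\mathcal D|C)$ for the tag.

Let $S_e$ be the entropy of the discrepancies on $e=(ij)$. The values at one end and the discrepancies determine the values at the other end. Therefore

$$I_{ij}\ge\tfrac12(S_{i,e}+S_{j,e})-S_e .$$

The expression in (2) is thus at most

$$N\log(|\mathcal D|C)+\sum_e\big(S_e-\langle E_e\rangle\big).$$

By Gibbs' inequality and (14), the sum is at most $5JN$. This gives $\log Z_B\le bN$, and so $\phi_B\le b$. $\square$

### 5.3 When the Machine Does Not Halt

**Proof of Theorem 3, part 2**

Take any cover, and fix all tags and all discrepancies. By (14), it suffices to show that at most $Q^{(2-\delta)N}$ configurations are compatible with this choice. Indeed, we then have $Z\le2^{bN}Q^{(2-\delta)N}$, which says that $\phi\le a$.

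Regard each data symbol as a vector in $\mathbb F^N$, indexed by the sites. The first channel for $s$ defines an invertible matrix $L_s$, the same for all its signals. With the discrepancies fixed, a signal which sends $v$ must receive $L_sv$ plus a constant vector.

Extend $s\mapsto L_s$ multiplicatively to words. Let $D_\gamma$ be the diagonal projection onto the sites with $c=\gamma$, and let $D'_w$ be the projection onto the sites with $w\in\tau$. Up to constant vectors,

$$x^s=L_sx,\qquad y^s=L_sy,\qquad x^{\gamma,u}=L_uD_\gamma x .$$

So $(x,y)$ determines all the data, and then the states of all channel nodes.

The third signal in (12) imposes an equation of the form (9) for each $L_s$. Condition (11) prescribes the value of $B_wx$ for each $w\in K$, where

$$B_w=\sum_\gamma D_\gamma L_wD_\gamma-D'_w .$$

Suppose that more than $Q^{(2-\delta)N}$ pairs $(x,y)$ satisfy these conditions. Then every $B_w$ has rank at most $\delta N$. By Theorem 2, there are monomial matrices $L'_s$ with $\operatorname{rank}(L_s-L'_s)\le135\delta N$. Their underlying permutations define an action of the free group on the sites.

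The rank of a difference is unchanged when both matrices are inverted, and it is subadditive under products. Hence $\operatorname{rank}(L_w-L'_w)\le135\ell\delta N$. Replacing $L_w$ by $L'_w$ in $B_w$ gives a matrix $B'_w$ with

$$\operatorname{rank}B'_w\le136\,C\ell\delta N .$$

Call a site $p$ *wrong for $w$* if exactly one of the statements $w\in\tau(p)$ and $wp=p$ holds. At a wrong site, the diagonal entry of $B'_w$ is nonzero. The off-diagonal entries of $B'_w$ occur only in positions $(wp,p)$, which form a graph of maximum degree at most 2. At least a third of the wrong sites can be chosen pairwise nonadjacent in this graph. They give an invertible diagonal submatrix, so at most $3\operatorname{rank}B'_w$ sites are wrong for $w$.

Altogether, at most $408|K|C\ell\delta N<\lambda N$ sites are wrong for some word. Every other site $p$ has type $\tau(p)\in\mathcal D$. This is impossible when the machine does not halt. $\square$

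### 5.4 When the Machine Halts

**Proof of Theorem 3, part 3**

Take an action on a set of size $n_0$ in which every type lies in $\mathcal D$. For each channel, take $n_0$ disjoint copies of the cover from Theorem 1, so that $n=n_0Q^{4R-5}$. Identify the $n$ copies of each site with disjoint copies of the given action. Let $\pi_w$ be the permutation matrix by which $w$ acts on all $N$ sites.

In each channel for $s$, match every site $p$ to a different wire, lying over the corresponding wire of the ring. Cut that wire, attach its first layer end to $p$, and attach its fourth layer end to $sp$. We call any cover obtained in this way *ideal*. By Theorem 1, the channel agrees with $\pi_s$ on a subspace of codimension at most $\eta N$.

*The partition function of an ideal cover.* Let $\tau(p)$ be the type of $p$. Choose $c(p)$ so that $c(wp)\ne c(p)$ whenever $w\in K$ and $wp\ne p$. This is a proper coloring of a graph of degree at most $2|K|$, so $C$ colors suffice. For arbitrary $x,y\in\mathbb F^N$, put

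$$x^s=\pi_sx,\qquad y^s=\pi_sy,\qquad x^{\gamma,u}=\pi_uD_\gamma x .$$

Then (11) holds, and every signal in a channel for $s$ has the form $(v,\pi_sv)$.

A subspace of codimension at most $\eta N$ has a complement spanned by at most $\eta N$ coordinate vectors. So we can change at most $\eta N$ coordinates of $v$ to get a vector $v'$ on which the channel agrees with $\pi_s$. Give the channel nodes the values which they compute from $v'$. The signal then has at most $\eta N$ nonzero discrepancies on entering the channel, at most $\eta N$ on leaving, and none inside. Summing over $x$ and $y$ gives

$$Z\ge Q^{2N-2J\eta N}\ge Q^{(2-\delta/2)N}. \tag{15}$$

*Removing short loops.* We use a switching in the manner of Erdős and Sachs [11]. Suppose a graph has girth at least $g$. Let $i,j$ be nodes, possibly equal, and let $(i'j')$ be a link whose ends are at distance at least $g$ from both. A *splice* deletes $(i'j')$ and adds $(ij')$ and $(i'j)$.

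A splice keeps the girth at least $g$. Any new loop contains either an old path from $\{i,j\}$ to $\{i',j'\}$, or an old path from $i'$ to $j'$ which avoids the deleted link. Such paths have at least $g-1$ links.

Let $D$ bound the degrees in $M$. At most $t_0=4D^g$ links are too close to a given pair of nodes to be used in a splice. Take $g=\lceil c_0\log n\rceil$, with $c_0$ so small that $g\le R$ and $D^g\le\sqrt n$ for large $R$.

Start with the isolated sites and the uncut rings. This graph has girth at least $g$. Attaching a wire to $p$ and $sp$ is a splice, provided that the wire is far from both. For each channel and each wire of the ring, we can therefore attach all but $t_0$ of its $n$ copies while keeping the girth at least $g$.

Delete the remaining uncut wires. The result is an ideal cover with $O(t_0)$ links missing, and at most $t_0$ of them lie over any one link of $M$.

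Treat each missing link $(ij)$ in turn by splicing $i,j$ with a distant copy of the same link of $M$. One is available because $n-t_0>t_0$ for large $n$. We end with a cover of girth at least $g$ which differs from an ideal cover in $O(\sqrt n)$ links. Link energies are bounded, so $\log Z$ changes by $O(\sqrt n)$. By (15) and (13),

$$\phi\ \ge\ \frac m\nu\Big(2-\frac\delta2\Big)k-o(1)\ =\ a+\frac m\nu\Big(\frac{\delta k}2-b\Big)-o(1)\ \ge\ a+\frac{21}2b-o(1).$$

This exceeds $a+10b$ for large $n$. $\square$

## 6 The Bethe Approximation Revisited

Theorem 3 gives $\Phi(M)\le a$ and $\Delta(M)\le a$ if the machine does not halt. If it halts, then $\Phi(M)\ge a+10b$ and $\Delta(M)\ge a+9b$. Since halting is undecidable, we obtain the following.

**Corollary 1** *No algorithm, given an arbitrary network $M$, computes $\Phi(M)$ to within 1. The same holds for $\Delta(M)$.*

This excludes any systematic correction with computable error bars. One-sided schemes fail even when no rate of convergence is required.

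**Corollary 2** *Suppose an algorithm, given any network $M$, lists rational numbers which are all at least $\Phi(M)$. Then for some $M$, every listed number exceeds $\Phi(M)+1$. The same holds for $\Delta$.*

**Proof of Corollary 2**

Suppose not, and run the algorithm on the network of Theorem 3. It lists a number at most $a+1$ exactly when the machine does not halt. The non-halting machines would then be recursively enumerable, which is false. $\square$

Finally we return to binary units. Let $M$ have link energies in $[0,E_{\max}]$, degrees at most $D$, and at most $A_0$ states per node. Put $\Lambda=A_0+DE_{\max}$. In a cover $\tilde M$, replace node $i$ by a *cluster* of units $h_{i\alpha}\in\{0,1\}$, one for each state $\alpha$. The quadratic energy

$$\Lambda\sum_i\Big(\sum_\alpha h_{i\alpha}-1\Big)^2+\sum_{(ij)}\sum_{\alpha,\beta}E_{ij}(\alpha,\beta)\,h_{i\alpha}h_{j\beta} \tag{16}$$

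defines a Boltzmann machine whose graph of clusters is $\tilde M$.

**Corollary 3** *For the Boltzmann machines (16), consider the largest log-partition function per cluster, in the limit where the girth of the graph of clusters tends to infinity. No algorithm, given $M$, computes this number to within 1.*

**Proof of Corollary 3**

Configurations with exactly one active unit in each cluster contribute $Z(\tilde M)$. Consider those in which this fails on a given set of $r$ clusters. These clusters have at most $2^{A_0r}$ configurations and cost at least $\Lambda r$ in energy. Resetting them to fixed valid states raises the link energy by at most $DE_{\max}r$. So each such set contributes at most $Z(\tilde M)$.

Summing over the sets, the log-partition function per cluster lies between $\phi(\tilde M)$ and $\phi(\tilde M)+1$. Now apply Theorem 3. $\square$

## 7 Discussion

We have shown that the sharp bound on the free energy of pairwise networks with long loops cannot be computed from their local structure. This happens at finite temperature, with every configuration having positive probability. On a lattice with finite energies the corresponding limit is computable, because the boundary of a large box is negligible. A ball in a branching tree has a boundary comparable to its volume, and our construction shows how much can pass through it.

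In the covers of section 5.4, signals travel around the short cycles of a finite group action, although the graph itself has no short loops. Each such cycle makes a constraint redundant and so contributes entropy. The Bethe entropy charges for every constraint, and part 1 of Theorem 3 shows that no choice of beliefs recovers the loss. For multi-state networks, a bound on the error which vanishes as the shortest loop grows therefore needs an additional hypothesis, such as the convergence assumed in [24].

The result has three limitations. It concerns the extremal cover, and says nothing about the free energy of random covers. The number of states and the degree of $M$ depend on the Turing machine, although they stay fixed as the covers grow. Finally, the Boltzmann machines of Corollary 3 have short loops within and between adjacent clusters. We have not determined whether $\Phi$ is computable for binary networks with no short loops at all, or whether $\Delta$ can be positive for them.
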